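# The Detection Boundary for Interaction Screening in Classification When Every Class Has Its Own Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-based interaction filters look for couples of features whose dependence changes with the class. We determine how small a change any method can detect. Each of $K$ classes supplies $m$ observations and has arbitrary continuous margins and an $s$-Hölder copula density. The signal is the total variation distance to the nearest model in which all classes share a copula. For every $s>0$ and every $K$ polynomial in $m$, the detection boundary is, up to logarithms,
$$(Km^2)^{-s/(4s+2)},\qquad (Km^3)^{-s/(4s+4)},\qquad m^{-s/(1+\min(s,1))},$$
according as $K\le m^{2s-1}$, $m^{2s-1}<K\le m$, or $K$ exceeds both limits. Only the first is the rate available with known margins. The second occurs already for two classes when $s<1/2$. In the third, further classes are of no help. We attain the boundary with a filter that realigns the classes' rank histograms. The filter has the sure screening property, without moment or heredity assumptions, when $\log p$ grows as a small power of the sample size.

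*Keywords:* Sure screening; Copula; Ranks; Minimax testing; Many classes.

## 1 Introduction

Two features can carry information about a class label through their dependence, even when neither is informative alone. Interaction screening tries to find such couples among a very large number of candidates. The class may also change the margins of each feature, and these main effects should not be mistaken for interactions. Ranking within each class removes them. This paper finds what their removal costs.

### 1.1 Related work

Sure screening originates with Fan and Lv (2008). For classification, Anzarmou, Mkhadri and Oualkacha (2020) call a couple relevant when its scale-invariant association varies across classes. Their Kendall Interaction Filter (KIF) uses the score $\sum_k\pi_k|\tau_k-\tau|$, which compares within-class and pooled Kendall coefficients. They prove sure screening when this score is large and $K$ grows more slowly than $\sqrt n$, and they suggest replacing Kendall's $\tau$ by richer measures.

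Two examples show the need for this.

- If two equally likely classes are uniform on $[0,1]^2$ and $[1,2]^2$, the KIF score is $1/2$, although the features are independent in each class.
- If the class densities are $1\pm\frac12\cos(2\pi x)\cos(2\pi y)$, the score is zero, although the dependence differs.

The full scale-invariant dependence of a couple is its copula. The underlying question is therefore whether the class copulas agree.

Tests for equality of copulas include those of Rémillard and Scaillet (2009), Ngounou Bakam and Pommeret (2021), and Baringhaus and Grübel (2026). They concern a fixed number of samples. The closest minimax work is that of Gayraud and Tribouley (2009), who treat goodness of fit for smooth copula densities and outline a two-sample extension. With known margins, the problem belongs to the theory of Ingster (1987) and Arias-Castro, Pelletier and Saligrama (2018). Collier (2012) studies testing up to one unknown shift, and Bandeira, Niles-Weed and Rigollet (2020) study estimation from randomly shifted copies. Here each class has two unknown monotone functions. To our knowledge, the resulting boundary has not been determined before.

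### 1.2 Our proposal

We prove upper and lower bounds that match up to logarithms, for all smoothness levels and all polynomial numbers of classes. They have three consequences.

1. Unknown margins cost no power of $m$ up to $K=m^{2s-1}$, and they do cost a power for polynomially larger $K$.
2. Ranks locate an observation only to within $m^{-1/2}$. For $s<1$, interactions at much finer scales can nevertheless be detected, because the classes can be aligned with one another.
3. Adding classes eventually stops helping. For $s\le1$ this happens at $K=m$, that is, at $K=\sqrt n$.

Section 2 defines the signal and the filter, and Section 3 states the results. Section 4 illustrates them and Section 5 discusses their limits. All proofs are in the appendices.

## 2 Methodology

We observe $(X_1,\dots,X_p)$ independently $m$ times in each of $K$ classes. Put $n=Km$ and $\Lambda=\log(np)$. For a couple $(j,l)$, let $P_k$ be its law in class $k$, assumed to have continuous margins. Define
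$$\Delta_{j,l}=\Delta(P_1,\dots,P_K)=\inf\frac1K\sum_{k=1}^K \mathrm{TV}(P_k,Q_k).$$
The infimum is over laws $Q_1,\dots,Q_K$ with continuous margins and a common copula. Thus $\Delta_{j,l}$ is the fraction of the population that must be altered before the class acts on the margins only. The relevant couples form the set $S=\{(j,l):\Delta_{j,l}>0\}$.

For smoothness $s>0$, put $\varepsilon_*=d_*^{-s}$, where
$$
d_*=\begin{cases}(Km^2)^{1/(4s+2)},&K\le m^{2s-1}&\text{(regime I)},\\ (Km^3)^{1/(4s+4)},&m^{2s-1}<K\le m&\text{(regime II)},\\ m^{1/(1+\min(s,1))},&K>\max(m,m^{2s-1})&\text{(regime III)}.\end{cases}
$$

The filter cuts each axis into $B$ windows of $r$ cells.

- If $s\le1$, take $B=\lceil d_*^2/m\rceil$, $r=\lfloor d_*/B\rfloor$ and $\omega=\sqrt{\Lambda B/m}$.
- If $s>1$, take $B=1$ and $\omega=\sqrt{\Lambda/n}$. Let $r$ be the largest multiple of $\lceil s\rceil$ not exceeding $d_*/\Lambda$.

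In both cases set
$$d=Br,\qquad \eta=\sqrt\Lambda\,d^{-s},\qquad \nu=d\sqrt{\Lambda/n}.$$
Below, $M_1,M_2,M_3$ are tuning constants.

**Two histograms per class.** Split each class into eight parts of size $m_0=\lfloor m/8\rfloor$, and put $\rho=\lfloor m_0/(2d)\rfloor$.

1. Cut the first axis at the order statistics of part 1 with ranks $\lfloor bm_0/B\rfloor$, $1\le b<B$. Use part 2 for the second axis. These *knots* define the windows.
2. In each window of the first axis, take the first $r\rho-1$ observations of part 3 that fall there. Cut the window at their order statistics of ranks $\rho,2\rho,\dots,(r-1)\rho$. Use part 4 for the second axis. If observations run out, give the couple score zero.
3. Let $N_{ii'}$ count the observations of part 5 in cell $(i,i')$. Let $\hat f_k$ equal $d^2N_{ii'}/m_0$ on cell $(i,i')$ of the *regular* $d\times d$ grid of $[0,1]^2$.
4. Repeat steps 2 and 3 with parts 6–8 and the same knots. This gives $\hat f'_k$.

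**Warps.** Let $\mathcal W$ consist of the tuples $w=(w_1,\dots,w_K)$ with $w_k(x,y)=(w_{k1}(x),w_{k2}(y))$. Each component is an increasing bijection of $[0,1]$ that is linear between the points $b/B$. Its values at those points lie in $m^{-1}\mathbb Z$, and its slopes are within $M_1\omega$ of one. When $B=1$, only the identity remains.

The operator $V_kf=(\det Dw_k)^{1/2}f\circ w_k$ is unitary on $L^2([0,1]^2)$. For $K$-tuples of functions, put $\langle f,g\rangle=K^{-1}\sum_k\int f_kg_k$, with norm $\|\cdot\|$. Define the orthogonal projections
$$(\Pi_wf)_k=V_k\Big(\frac1K\sum_{k'}V_{k'}^{-1}f_{k'}\Big),\qquad R_w=I-\Pi_w.$$

**The score.** Call $w$ *admissible* if
$$\|\Pi_w\hat f'\|_\infty\le M_2(1+\nu^2),\qquad \|\Pi_w(\hat f-\hat f')\|\le M_2(\nu+\eta).$$
These constraints exclude warps that pile up sampling noise. Set
$$\hat W_{j,l}=\min_{w\text{ admissible}}\langle R_w\hat f,R_w\hat f'\rangle,\qquad \hat S=\{(j,l):\hat W_{j,l}>M_3\eta^2\},$$
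with $\min\emptyset=+\infty$. The score uses only within-class ranks.

## 3 Theoretical results

We begin with two lemmas. For a law $P$ of $(U,U')$, let
$$\alpha_1(P)=\mathrm{TV}(P,P_U\otimes P_{U'}),\qquad \alpha_2(P)=\sup_{|f|,|g|\le1}\mathrm{Cov}\big(f(U),g(U')\big).$$

**Lemma 1.**

i. $\Delta$ is invariant under class-specific increasing homeomorphisms of the coordinates. It vanishes if and only if the copulas agree.

ii. Suppose each $P_k$ is the image of a density $q_k$ on $(0,1)^2$ under a coordinatewise strictly increasing map. Then $\Delta^2\le K^{-1}\sum_k\|q_k-\bar q\|_2^2$, where $\bar q=K^{-1}\sum_kq_k$.

iii. If $\lfloor K/2\rfloor$ classes have law $P$ and the others have law $P'$, then
$$\Delta\ge\tfrac23\Delta(P,P')\ge\tfrac1{18}|\alpha_i(P)-\alpha_i(P')|,\qquad i=1,2.$$

**Lemma 2.** Let $Z_1,\dots,Z_B,Z'_1,\dots,Z'_B$ be independent, and let $f_{ab}$ be a real function of $(Z_a,Z'_b)$.

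i. $\mathbb E\exp(B^{-1}\sum_{a,b}f_{ab})\le\max_{a,b}(\mathbb Ee^{f_{ab}})^B$.

ii. Suppose that $\mathbb Ee^{|f_{ab}|}$ is uniformly bounded, and that $|\mathbb E(f_{ab}\mid Z_a)|$ and $|\mathbb E(f_{ab}\mid Z'_b)|$ are at most $1/B$. If $B\to\infty$ and $0\le u=o(1/\log B)$, then $\mathbb E\exp(uB^{-1}\sum_{a,b}f_{ab})\le1+o(1)$.

The lemmas are proved in Appendices A and B.

Fix $s,L,A>0$ and let $m\to\infty$. We use the following conditions.

- **(C1)** In every class, every feature has a continuous distribution function.
- **(C2)** For every couple and class, the copula has a density $c_k$, and $c_k-1$ has $s$-Hölder norm at most $L$. That is, its derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, and those of that order are $(s-\lceil s\rceil+1)$-Hölder with constant $L$.
- **(C3)** $2\le K\le m^A$.
- **(C4)** $\Lambda^{s+1}\varepsilon_*\to0$.

Condition (C1) allows arbitrary tails and main effects. Condition (C3) covers $K=n^\gamma$ for every $\gamma<1$. Condition (C4) allows $\log p$ to grow polynomially.

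**Theorem 1 (Sure screening and ranking consistency).** Assume (C1)–(C4). There are constants $M_1,M_2,M_3,M$, depending only on $s$ and $L$, such that for large $m$ the following hold with probability at least $1-1/n$.

i. $\{(j,l):\Delta_{j,l}\ge M\eta\}\subseteq\hat S\subseteq S$.

ii. If $\min_S\Delta_{j,l}\ge M\eta$, then $\hat S=S$ and $\min_S\hat W_{j,l}>\max_{S^c}\hat W_{j,l}$.

Here $\eta\asymp\Lambda^{1/2}\varepsilon_*$ for $s\le1$, and $\eta\asymp\Lambda^{s+1/2}\varepsilon_*$ for $s>1$.

The proof is in Appendix C. The next result applies to all procedures, whether or not they use ranks, even when they are told which couple to examine.

**Theorem 2 (Optimality).** Assume (C3). There is $M_0=M_0(s,L,A)>0$ such that, with $\delta=M_0\varepsilon_*(\log n)^{-2s-5}$, every sequence of tests $\phi$ satisfies
$$\liminf_{m\to\infty}\Big\{\sup_{\Delta_{1,2}=0}\mathbb P(\phi=1)+\sup_{\Delta_{1,2}\ge\delta}\mathbb P(\phi=0)\Big\}\ge1.$$
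The suprema are over models satisfying (C1) and (C2).

The proof is in Appendix D. It uses random margins to give many small windows independent hidden shifts. In regime II, these shifts conceal whether the classes share one fine random pattern. In regime III, they conceal a single change of sign around a long cycle of blocks.

## 4 Illustrations

### 4.1 The cost of unknown margins

With known margins, the boundary is $(Km^2)^{-s/(4s+2)}$ up to logarithms throughout (C3). The lower bound is Appendix D.1. For the upper bound, use a regular grid on the probability scale with $d\asymp(Km^2)^{1/(4s+2)}$ and no warps. Step 3 of Appendix C then applies with $g_k$ the cell averages of $c_k$, $e=0$ and $\omega=\sqrt{\Lambda/n}$.

| Setting | Known margins | Unknown margins |
|---|---|---|
| $K=2$, $s\ge1/2$ | $m^{-s/(2s+1)}$ | $m^{-s/(2s+1)}$ |
| $K=2$, $s<1/2$ | $m^{-s/(2s+1)}$ | $m^{-3s/(4s+4)}$ |
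| $K=m$, $s=1/2$ | $m^{-3/8}$ | $m^{-1/3}$ |
| $K=m^4$, $s=1/2$ | $m^{-3/4}$ | $m^{-1/3}$ |
| $K=m^4$, $s=1$ | $m^{-1}$ | $m^{-1/2}$ |

In rows two to four, the boundary is smaller than $m^{-s/2}$, the amplitude of a Hölder pattern at the resolution of the ranks.

### 4.2 Computational complexity

In regime I, and whenever $s\ge1$, we have $B=1$ and $d^2\le m$. A score then costs $O(n\log n)$ operations, as does the KIF score. Otherwise the definition requires a search over at most $m^{2KB}$ warps. We do not know a polynomial-time method that attains the boundary in that case.

## 5 Discussion

Theorems 1 and 2 identify, up to logarithms, the weakest change of copula that can be screened under unrestricted main effects. Theorem 2 also bounds what can be gained by substituting any other dependence measure into KIF.

The exact logarithmic factors remain open, as does adaptation to $s$ and $L$. Our upper bound concerns continuous features with bounded copula densities. It does not cover ties or densities that diverge at the corners. Whether the realignment can be computed efficiently is also open.

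## Appendix A. Proof of Lemma 1

i. Increasing homeomorphisms preserve copulas and total variation. If $\mathrm{TV}(P,Q)\le\delta$, the joint and marginal distribution functions differ by at most $\delta$. Copulas are 1-Lipschitz in each variable, so the copulas differ by at most $3\delta$. This characterizes $\Delta=0$.

ii. Let $Q_k$ be the image of $\bar q$ under the $k$th map. These laws have continuous margins and a common copula, and $\mathrm{TV}(P_k,Q_k)\le\|q_k-\bar q\|_2$. Apply Cauchy–Schwarz.

iii. Form $\lfloor K/2\rfloor\ge K/3$ disjoint pairs, each with one class of either kind. This gives the first inequality. For the second, each $\alpha_i$ depends only on the copula and satisfies $|\alpha_i(P)-\alpha_i(Q)|\le6\,\mathrm{TV}(P,Q)$. ∎

## Appendix B. Proof of Lemma 2

From now on, $C$ and $\lesssim$ involve constants depending only on the fixed parameters.

i. Write the exponent as $B^{-1}\sum_j\sum_af_{a,a+j}$, with indices modulo $B$. Apply Jensen's inequality to the average over $j$. Each inner sum has independent terms.

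ii. Let $\mathcal Hf=f-\mathbb E(f\mid Z_a)-\mathbb E(f\mid Z'_b)+\mathbb Ef$. Replacing $f_{ab}$ by $\mathcal Hf_{ab}$ changes the exponent by at most $3u$. Split $f=f^\flat+f^\sharp$, where $f^\flat=f1\{|f|\le4\log B\}$.

For independent centered variables and $q\ge2$, the Marcinkiewicz–Zygmund inequality gives $\|\sum Y_a\|_q\le C\sqrt q\,(\sum\|Y_a\|_q^2)^{1/2}$. Applying it conditionally in each index yields
$$\Big\|\sum_{a,b}\mathcal Hf^\flat_{ab}\Big\|_q\le CqB\log B.$$
This sum is centered, so the exponential series gives $\mathbb E\exp(5uB^{-1}\sum\mathcal Hf^\flat_{ab})\le1+o(1)$.

For each of the four terms of $\mathcal Hf^\sharp$, part i and conditional Jensen bound the corresponding exponential moment by
$$\max_{a,b}\big(\mathbb Ee^{5u|f^\sharp_{ab}|}\big)^B\le(1+CB^{-2})^B.$$
Hölder's inequality with five factors finishes the proof. ∎

## Appendix C. Proof of Theorem 1

Fix a couple. Call an event *likely* if its probability is at least $1-(np)^{-4}$. We use a bounded number of likely events, so a final union bound covers all couples.

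In all regimes, $d_*^{4s+2}\le Km^2$. For $s\le1$, we also have $d_*^{4s+4}\le Km^3$, $d_*^{s+1}\le m$ and $\omega\lesssim\sqrt\Lambda(d/m+m^{-1/2})$. For $s>1$, we have $d_*\le\sqrt m$. With (C4), these facts give
$$\omega\lesssim\eta\to0,\quad \omega\nu\lesssim\eta^2,\quad \frac{\Lambda d}{\sqrt{mn}}\le\eta^2,\quad \frac{\Lambda d}{m}\to0,\quad \Lambda+\log|\mathcal W|\lesssim n\omega^2.\tag{1}$$

**Step 1: the grids.** Work on each class's probability scale, where the margins are uniform. Window lengths are Beta variables. For large $M_1$, it is likely that all are within $(M_1-1)\omega/B$ of $1/B$. Condition on such knots. Let $\Phi_k$ be the coordinatewise piecewise linear bijection of the square that sends the points $b/B$ to the knots of class $k$.

It is likely that observations do not run out, so we may regard the samples used in step 2 of the filter as unlimited. Within a window, let $J_i/r$ be the relative length of cell $i$. The vector $(J_i/r)_{i\le r}$ is Dirichlet$(\rho,\dots,\rho)$. These vectors are independent across windows, axes, classes and the two histograms.

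Since $\rho/\Lambda\to\infty$, Beta tail bounds make the following event likely: in every window,
$$\tfrac12\le J_i\le2\ \text{ for all } i,\qquad \Big|\sum_{i\in I}(J_i-1)\Big|\le C\sqrt{\Lambda r/\rho}\ \text{ for all cyclic intervals }I.$$
Condition on it. Independence is preserved, and cyclic symmetry gives $\mathbb EJ_i=1$. Each cut point is now within $C\sqrt{\Lambda/(Bm)}$ of its position under equal subdivision of its window.

The joint density of the $J_i$ is proportional to $\prod J_i^{\rho-1}$ on a convex subset of an affine space. Its negative logarithm has Hessian at least $(\rho-1)I/4$. Concentration for strongly log-concave laws (Ledoux, 2001) therefore gives
$$\mathbb P(|F-\mathbb EF|>x)\le2e^{-(\rho-1)x^2/8}\quad\text{for every 1-Lipschitz }F(J).\tag{2}$$

**Step 2: signal, bias and noise.** Let $\bar f_k=\mathbb E(\hat f_k\mid\text{grid})$. It is bounded by a constant. Write $J^{(1)},J^{(2)}$ for the lengths on the two axes. We define functions $g_k$ and $\mu_k$, constant on regular cells.

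- For $s\le1$, let $g_k$ take the value of $c_k\circ\Phi_k$ at the center of the cell. Put $\mu_k=J^{(1)}_iJ^{(2)}_{i'}g_k$ on cell $(i,i')$.
- For $s>1$, put $\mu_k=\bar f_k$ and $g_k=\mathbb E\mu_k$.

In both cases $\mathbb E\mu_k=g_k$. Write
$$\hat f=g+e+\xi,\qquad e=\bar f-\mu,\qquad \xi=(\hat f-\bar f)+(\mu-g).$$
Likewise $\hat f'=g+e'+\xi'$, where $(e',\xi')$ is an independent copy of $(e,\xi)$.

We have $\|e\|_\infty\lesssim\eta$. This is trivial for $s>1$. For $s\le1$, $\bar f_k$ is $(1+O(\omega))J^{(1)}_iJ^{(2)}_{i'}$ times the average of $c_k$ over the random cell. Since $Bm\ge d^2$, that cell lies within $C\sqrt\Lambda/d$ of the point defining $g_k$, and (C2) applies.

The map $J\mapsto\mu_k$ is $Cd^{-1/2}$-Lipschitz into $L^2$. For $s\le1$ this follows from its formula. For $s>1$, use also that $c_k$ is Lipschitz and that cut points move by at most $d^{-1/2}|J-\tilde J|$.

For a fixed tuple $v$, it follows that $\langle v,\mu\rangle$ is $C\|v\|(Kd)^{-1/2}$-Lipschitz. Apply (2) to this term, noting that $Kd\rho\asymp n$. Apply Bernstein's inequality, conditionally on the grids, to $\langle v,\hat f-\bar f\rangle$. We obtain
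$$\mathbb P\Big(|\langle v,\xi\rangle|>C\big(\|v\|\sqrt{x/n}+\|v\|_\infty x/n\big)\Big)\le4e^{-x}.\tag{3}$$

**Step 3: uniform control of the score.** Put $\nu_1=d\sqrt{\Lambda/m}$, and fix $w^0\in\mathcal W$ depending only on the knots.

A value of $\xi_k$ has the form $\langle v,\xi\rangle$ with $\|v\|^2=\|v\|_\infty=Kd^2$. A value of $\Pi_{w^0}\xi$ has this form with $\|v\|^2,\|v\|_\infty\lesssim d^2$. There are polynomially many such values. By (3), it is likely that
$$\|\xi\|_\infty\lesssim\nu_1+\nu_1^2,\qquad \|\Pi_{w^0}\xi\|_\infty\lesssim\nu+\nu^2.$$
All components of both tuples have bounded $L^1$ norms. Using $\|f\|_2^2\le\|f\|_1\|f\|_\infty$ when $\nu_1$ or $\nu$ exceeds one, we get
$$\|\xi\|\lesssim\nu_1,\qquad \|\Pi_{w^0}\xi\|\lesssim\nu.$$
The same holds for $\xi'$. In particular, $w^0$ is admissible if $M_2$ is large.

Apply (3) conditionally on $\xi'$. By (1), it is likely that
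$$|\langle\xi,\xi'\rangle|\lesssim\nu_1\sqrt{\Lambda/n}+(\nu_1+\nu_1^2)\Lambda/n\lesssim\eta^2.$$

Next apply (3) with $x=Cn\omega^2$, conditionally on the other histogram. Take $v=R_w(g+e')$ and $v=\Pi_w\xi'$ against $\xi$, and $v=R_w(g+e)$ against $\xi'$. By (1), it is likely that, simultaneously for all $w\in\mathcal W$, each of these inner products has absolute value at most
$$C(\omega\|v\|+\omega^2\|v\|_\infty).$$

Suppose $w$ is admissible and let $v=\Pi_w\xi'$. Then $\|v\|_\infty\lesssim1+\nu^2$ and $\|\Pi_w(\xi-\xi')\|\lesssim\nu+\eta$. Hence
$$\|v\|^2=\langle v,\xi\rangle-\langle v,\Pi_w(\xi-\xi')\rangle\lesssim(\nu+\eta)\|v\|+\eta^2.$$
Thus $\|v\|\lesssim\nu+\eta$, and (1) gives $|\langle\Pi_w\xi',\xi\rangle|\lesssim\eta^2$.

Now expand:
$$\begin{aligned}\langle R_w\hat f,R_w\hat f'\rangle={}&\langle R_w(g+e),R_w(g+e')\rangle+\langle R_w(g+e'),\xi\rangle\\&+\langle R_w(g+e),\xi'\rangle+\langle\xi,\xi'\rangle-\langle\Pi_w\xi',\xi\rangle.\end{aligned}$$
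The tuples $R_w(g+e)$ and $R_w(g+e')$ are uniformly bounded. Therefore every admissible $w$ satisfies
$$\big|\langle R_w\hat f,R_w\hat f'\rangle-\|R_wg\|^2\big|\lesssim\eta\|R_wg\|+\eta^2.\tag{4}$$

**Step 4: irrelevant couples.** Suppose all $c_k=c$. For $s\le1$, obtain $w^0_k$ by rounding the knots of $\Phi_k$ to $m^{-1}\mathbb Z$. Slopes change by at most $B/m\le\omega$, so $w^0\in\mathcal W$. Moreover, $\|g_k-V_kc\|_\infty\lesssim\eta$.

For $s>1$, the law of the grid is the same in every class. Hence all $g_k$ agree, and we take the identity warp.

In both cases $\|R_{w^0}g\|\lesssim\eta$. By (4), $\hat W\le M_3\eta^2$ if $M_3$ is large.

**Step 5: relevant couples.** We show that
$$\Delta\lesssim\|R_wg\|+\eta\qquad\text{for every }w\in\mathcal W.\tag{5}$$

For $s\le1$, let $q_k$ be the density of the image of $c_k$ under $w_k\circ\Phi_k^{-1}$. Then $\|V_kq_k-g_k\|_\infty\lesssim\eta$ and
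$$\|R_w(V_kq_k)_k\|^2=K^{-1}\sum_k\|q_k-\bar q\|_2^2.$$
The quantile functions of $P_k$ are strictly increasing, so Lemma 1(ii) gives (5).

For $s>1$, we have $g_k=\mathcal Bc_k$ for one linear operator $\mathcal B$. On cell $(i,i')$, the value of $\mathcal Bh$ is the expectation of $J^{(1)}_iJ^{(2)}_{i'}$ times the average of $h$ over the random cell.

Put $q=\lceil s\rceil$ and $h=c_k-\bar c$. Near a square $Q$ of $q\times q$ cells, $h$ is within $Cd^{-s}$ of a polynomial $T$ of degree less than $q$. Cut points are displaced by $O(\sqrt{\Lambda/m})=o(1/d)$. Thus $\mathcal BT$ differs from the regular cell averages of $T$ by $o(\sup_Q|T|)$.

These $q^2$ averages determine $T$. Indeed, if they vanish, a double primitive of $T$ vanishes on a $(q+1)\times(q+1)$ grid and has degree at most $q$ in each variable, so it is zero. Equivalence of norms on polynomials, followed by summation over $Q$, gives
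$$\|h\|_2\lesssim\|\mathcal Bh\|_2+d^{-s}.$$
This use of cell averages follows Arias-Castro et al. (2018). Lemma 1(ii) again gives (5).

By (4) and (5), $\Delta\ge M\eta$ forces $\hat W>M_3\eta^2$ when $M$ is large. Together with Step 4, this proves both assertions. ∎

## Appendix D. Proof of Theorem 2

We may take $p=2$, since other features can be independent uniforms. By passing to subsequences, we may treat each regime separately.

Let $t=\lceil C_0\log m\rceil$, with $C_0$ large in terms of $s$ and $A$. Fix a smooth function $\varphi$ that is zero outside $(0,1)$, positive on $(0,\frac12)$ and negative on $(\frac12,1)$, with $\int\varphi=0$ and $|\varphi|\le1$. For an array $\theta$, put
$$G_\theta(x,y)=\sum_{i,i'}\theta(i,i')\varphi(x-i)\varphi(y-i').$$
The parameters $d,r,B$ are chosen anew below, and $\epsilon=d^{-s}/t$. If $\theta$ is supported on $\{0,\dots,d-1\}^2$ and $\max|\theta|\lesssim\sqrt t$, then
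$$c(x,y)=1+\epsilon G_\theta(dx,dy)\tag{6}$$
is a copula density satisfying (C2) for large $m$.

In each regime we construct null and alternative priors whose data laws are at total variation distance $o(1)$.

### D.1 Regime I

This is Ingster's construction. Take $d=\lceil(Km^2)^{1/(4s+2)}\rceil$ and uniform margins. Under the null, all copulas are uniform. Under the alternative, $\lfloor K/2\rfloor$ classes have densities (6), with all entries of all arrays independent random signs.

Pairing classes and using $\alpha_1$, as in Appendix A, gives $\Delta\gtrsim\epsilon$. With $\tilde\theta$ an independent copy of $\theta$, the likelihood ratio has second moment at most
$$\big(\mathbb E\exp\{m\epsilon^2d^{-2}\|\varphi\|_2^4\,\theta^\top\tilde\theta\}\big)^K\le\exp(Km^2\epsilon^4/d^2)\to1.$$

### D.2 Hiding shifts in the margins

In regimes II and III, $\sqrt m\le d_*\le m^{1-\kappa}$ for some $\kappa=\kappa(s)>0$. Set
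$$r=\lfloor m/(td_*)\rfloor,\qquad B=\lfloor m/r^2\rfloor,\qquad d=(16t+1)Br.$$
For large $m$,
$$r\ge m^{\kappa/2},\quad t^2\le B\lesssim t^2d_*^2/m,\quad m/2\le Br^2\le m,\quad d\asymp t^2d_*,\quad \epsilon\asymp\varepsilon_*t^{-2s-1}.$$
Put $\lambda=2m/d^2$ and $\beta=2\lambda\epsilon^2\|\varphi\|_2^4$.

Divide each axis of the copula into $B$ equal periods, made of cells of length $1/d$. A period consists of $8t$ left gaps, one window of $r$ cells, and $8t$ right gaps. The $i$th left and right gaps have $r-\delta_i$ and $r+\delta_i$ cells. The $\delta_i$ are fair bits, independent across indices, periods, axes and classes. The observed coordinate is the image under the increasing map that sends each piece linearly onto an interval of length $r/d$.

To specify the copula of class $k$, choose arrays $\theta_k^{ab}$, $a,b\le B$, supported on $\{0,\dots,\lfloor r/2\rfloor+t\}^2$. In (6), place $\theta_k^{ab}$ at the position occupied by window pair $(a,b)$ when all bits vanish. The copula does not depend on the bits. Its pattern always lies inside the windows, where it appears shifted by the sum of the period's bits.

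Consider the following *shift experiment*. Let $z_{ka},z'_{kb}$ be independent, unobserved Binomial$(t,\frac12)$ variables. Given them, observe independent Poisson processes on $[0,r]^2$ with intensities
$$\lambda\big\{1+\epsilon G_{\theta_k^{ab}}(x-z_{ka},y-z'_{kb})\big\},\qquad k\le K,\quad a,b\le B.$$

**Claim.** A randomization not depending on the arrays transforms the shift experiment into the original data, with total variation error $o(1)$ uniformly over the arrays.

*Proof.* Label a coordinate by its gap, or by the single label "window". Given the bits, the two labels of an observation are independent, because $G_\theta$ integrates to zero on each cell.

Among a Poisson$(2m)$ number of labels, bit $\delta_i$ affects only two independent Poisson counts, with means $2m(r\mp\delta_i)/d$. By the Hellinger bound, their joint laws for $\delta_i=0$ and $\delta_i=1$ are at total variation distance at most $C\sqrt{m/(dr)}\le1/2$. They can therefore be written as $\frac12\pi+\frac12\pi_{\delta_i}$, where $\pi$ does not depend on the bit.

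The randomization declares each bit *free* with probability $1/2$. In each period, it identifies the unobserved shift with the sum of the first $t$ free bits, and draws all other bits itself. It draws gap counts from $\pi$ for free bits and from $\pi_{\delta_i}$ otherwise. It also draws the count of the window label, whose law is known. Ordering the labels at random and keeping the first $m$ on each axis gives the correct label pairs.

An observation with at least one gap label is uniform on the indicated region. For the remaining observations, translate the Poisson processes cyclically by the sums of the drawn bits and rescale them into their window pairs. Their points, pooled within a class and taken in random order, have the required conditional law.

This fails only if a period has fewer than $t$ free bits, or if labels or points run out. The number of points supplied per class is Poisson with mean $2m/(16t+1)^2$, and the number needed is binomial with half that mean. The failure probability is at most $2KB\,2^{-t}+CKe^{-m/(Ct^2)}=o(1)$. ∎

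It remains to compare shift experiments. For bounded complex $h$ with $\int h=0$, let $\mathsf{Po}(\lambda+h)$ be the measure with density $\prod_x(1+h(x)/\lambda)$ relative to the Poisson law $\mathsf{Po}(\lambda)$. The formula $\mathbb E\prod_xf(x)=\exp\{\lambda\int(f-1)\}$ and the binomial theorem give three facts.

- **(P1)** The densities for $h$ and $\tilde h$ have $L^2$ inner product $\exp(\lambda^{-1}\int h\overline{\tilde h})$.
- **(P2)** The total mass is one. For real $h$, the variation norm is $\exp\{2\int(\lambda+h)_-\}$.
- **(P3)** Superposition of configurations, written $*$, adds intensities.

### D.3 Regime III

Here $d_*^{s+1}\ge m$, so $\beta m\le4/t^2$. Choose an integer $\ell\asymp\log m$ with $K2^{-\ell}\to0$. Take $C_0$ large enough that $t\ge6\ell/\kappa$.

Let $e$ be the convolution of $1_{[0,3r/8]}$ with $t+1$ uniform densities on $[0,r/(8t+8)]$. Then $0\le e\le1$, its support lies in $[0,r/2]$, and $e=1$ on $[r/8,3r/8]$. Also $|e^{(j)}|\le(Ct/r)^j$ for $j\le t$. Put $v(i)=(-1)^ie(i)$.

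On each axis, form $\ell$ groups of $\lfloor B/\ell\rfloor$ windows. Let $\sigma^+_{ab}=1$ when the group number of $b$ exceeds that of $a$ by $0$ or $1$ modulo $\ell$, and let it be zero otherwise. The nonzero blocks are the edges of a cycle of length $2\ell$. Obtain $\sigma^-$ by negating one block. The arrays $\sigma^\pm_{ab}\,v\otimes v$ define two copulas $c_\pm$. The null uses $c_+$ throughout. The alternative uses $c_-$ in $\lfloor K/2\rfloor$ classes.

**Separation.** The one-dimensional pattern in a group has $L^1$ norm $N\asymp1/(t\ell)$. Over sign vectors, the bilinear form of the cycle has maximum $2\ell$. After one edge is negated, its maximum is $2\ell-2$. This is the chained Bell inequality of Braunstein and Caves (1990). Hence
$$\alpha_2(c_+)-\alpha_2(c_-)=2\epsilon N^2.$$
Lemma 1 gives $\Delta\gtrsim\epsilon t^{-4}\asymp\varepsilon_*t^{-2s-5}$.

**Indistinguishability.** For one class, let $\Theta_\pm$ be the vector of all shifted arrays. Let $\mathcal L_\pm$ be the mixture densities relative to homogeneous Poisson processes. We expand in moment tensors, as in Bandeira et al. (2020). By (P1),
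$$\|\mathcal L_+-\mathcal L_-\|_2^2=\sum_{j\ge1}\frac{(\beta/2)^j}{j!}\big\|\mathbb E\Theta_+^{\otimes j}-\mathbb E\Theta_-^{\otimes j}\big\|^2.\tag{7}$$

Suppose $j<2\ell$. A tensor entry corresponds to a bipartite multigraph with $j$ edges on the windows. It is a product of edge signs, times one expectation for each window.

If all degrees are even and the entry is nonzero, the multiplicities of the $2\ell$ blocks all have the same parity. Some block is unused, so all multiplicities are even. The entries for $c_+$ and $c_-$ then coincide.

If some window has odd degree, its factor is $\pm\mathbb E[(-1)^zF(z)]$, where $F$ is a product of at most $j$ reflected translates of $e$. This is $2^{-t}$ times a finite difference of order $t$. By Leibniz's rule, its absolute value is at most
$$\|F^{(t)}\|_\infty\le(C\ell t/r)^t\le m^{-\kappa t/3}\le m^{-2\ell}.\tag{8}$$
There are at most $d^{2j}$ entries, and $\beta d^2\le m$. The terms with $j<2\ell$ in (7) thus total $O(\ell m^{-2\ell})$.

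For the other terms, let a tilde denote an independent copy. Then
$$\sum_{j\ge0}\frac{\beta^j}{j!}\|\mathbb E\Theta_\pm^{\otimes j}\|^2=\mathbb E\exp\Big(\beta\sum_{a,b}|\sigma^\pm_{ab}|h_ah'_b\Big),$$
where $h_a=\sum_iv(i-z_a)v(i-\tilde z_a)$, and $h'_b$ is defined likewise. We have $|h_a|\le r$, and (8) gives $|\mathbb Eh_a|\le rm^{-4\ell}$. Lemma 2(ii), with $u=\beta Br^2\le4/t^2$, bounds this expectation by $1+o(1)$.

The terms with $j\ge2\ell$ in (7) therefore total $O(4^{-\ell})$. The $K$-class laws are at distance $O(K2^{-\ell})=o(1)$.

### D.4 Regime II

Here $K\le m$ and $d_*^{4s+4}=Km^3$. Thus
$$u:=\beta^2Km\le16t^{-4},\qquad \beta K\le\sqrt u\to0,\qquad B^2/(Km)\lesssim t^4d_*^{-4s}\to0.\tag{9}$$

Let $\mathsf S$ be the right shift on sequences and $D=((I-\mathsf S)/2)^t$. Let $T(z)$ be $\mathsf S^zD$ restricted to sequences supported on $\{0,\dots,\lfloor r/2\rfloor\}$. We regard it as a matrix with $r$ rows. Matrix norms without a subscript are operator norms. We have
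$$\|T(z)\|\le1,\qquad \|\mathbb ET(z)\|\le\|((I-\mathsf S^2)/4)^t\|\le2^{-t}.\tag{10}$$

A *texture* is the collection $\theta^{ab}=(T(0)\otimes T(0))\zeta^{ab}$, where the $\zeta^{ab}$ are independent standard Gaussian vectors. Its covariance is at most $I$. Under the null, all classes share one texture. Under the alternative, two groups of $\lfloor K/2\rfloor$ and $\lceil K/2\rceil$ classes have independent textures. With probability $1-o(1)$, all entries are $O(\sqrt t)$, so (C2) holds.

**Step 1: separation.** Write the two alternative copulas as $c=1+\epsilon g$ and $c'=1+\epsilon g'$. A fraction of order $t^{-2}$ of the $d^2$ entries have standard deviation $\binom{2t}t4^{-t}\asymp t^{-1/2}$. Also, $\|g\|_1$ is $d^{-1}$-Lipschitz in the Gaussian vectors. Hence $\|g\|_1\gtrsim t^{-5/2}$ with probability $1-o(1)$.

Let $Q,Q'$ have continuous margins and a common copula. Put $\delta_0=\mathrm{TV}(c,Q)+\mathrm{TV}(c',Q')$. Composing distribution and quantile functions gives a coordinatewise nondecreasing map $\Psi$ that carries $Q'$ to $Q$. The image of $c'$ under $\Psi$ is within $\delta_0$ of $c$. Taking products of margins, the image of the uniform law is within $2\delta_0$ of the uniform law.

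Let $h=\operatorname{sign}g$, taken constant on the half-open squares of the $2d\times2d$ grid and zero outside. The two preceding bounds give
$$6\delta_0\ge\epsilon\Big(\|g\|_1-\int(h\circ\Psi)g'\Big).$$

Almost everywhere, $h\circ\Psi$ is determined by $O(d)$ cut points. Rounding these to multiples of $d^{-2}$ changes the integral by $O(\sqrt t/d)$ and leaves $e^{O(d\log d)}$ possibilities. Given $g$, each resulting integral is centered Gaussian with variance at most $d^{-2}$. The supremum over $\Psi$ is therefore $O(\sqrt{t/d})$ with probability $1-o(1)$. Lemma 1 now gives $\Delta\gtrsim\epsilon t^{-5/2}$, which suffices.

We condition the priors on these events.

**Step 2: negative intensities are negligible.** Let $\chi$ be a centered Gaussian array with covariance at most $I$ and at most $Kd^2$ entries. We claim that
$$\mathbb E\exp\Big(2K\lambda\int(\tfrac12+\epsilon G_\chi)_-\Big)=1+o(1).\tag{11}$$
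The function inside the expectation is convex in $\chi$. By Jensen's inequality, it suffices to take independent standard normal entries $N$. Since $K\lambda\epsilon^2\to0$, each entry contributes a factor at most
$$\mathbb E\exp\big(2K\lambda\epsilon|N|1\{|N|>1/(2\epsilon)\}\big)\le1+Ce^{-1/(C\epsilon^2)}.$$
As $\epsilon$ is polynomially small, (11) follows.

By (P2) and (11), the signed Poisson measures associated with unconditioned textures have expected variation norm $1+o(1)$. Each norm is at least one. Removing the conditioning of Step 1 therefore changes either mixture by $o(1)$ in variation norm. We use unconditioned textures from now on.

**Step 3: removing within-class correlations.** A texture creates detectable correlations within a class, so we cannot compare either mixture directly with a homogeneous process. We first factor out these correlations.

Let a set $\mathcal I$ of classes share a texture, and let $\mathbb Q_{\mathcal I}$ be their mixture in the shift experiment. Suppressing $(a,b)$, put
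$$T_k=T(z_{ka})\otimes T(z'_{kb}),\qquad \Gamma=\mathbb E\,T_kT_k^\top.$$
Take independent arrays $\chi_k^{ab}\sim N(0,\Gamma)$. With products over $k\in\mathcal I$ and $a,b\le B$, define
$$\begin{aligned}\mathbb U_{\mathcal I}&=\bigotimes\mathsf{Po}(\lambda/2),\\ \mathbb N_{\mathcal I}&=\mathbb E\bigotimes\mathsf{Po}(\lambda/2+\lambda\epsilon G_{\chi_k}),\\ \mathbb W_{\mathcal I}&=\mathbb E\bigotimes\mathsf{Po}(\lambda/2+\lambda\epsilon G_{T_k\zeta+\mathrm i\chi_k}).\end{aligned}$$
These integrals converge in $L^2(\mathbb U_{\mathcal I})$, by (P1) and $\beta K\to0$.

For independent centered Gaussian vectors $\chi,\chi'$ with the same law, every polynomial $F$ satisfies $\mathbb EF(\chi'+\mathrm i\chi)=F(0)$. This is the classical identity behind Wick ordering. Together with (P3), it gives
$$\mathbb Q_{\mathcal I}=\mathbb W_{\mathcal I}*\mathbb N_{\mathcal I}.$$
By (11), $\mathbb N_{\mathcal I}$ has variation norm $1+o(1)$. Suppose we show that
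$$\|d\mathbb W_{\mathcal I}/d\mathbb U_{\mathcal I}\|_2^2\le1+o(1).\tag{12}$$
Then $\mathbb Q_{\mathcal I}$ is within $o(1)$ of $\mathbb U_{\mathcal I}*\mathbb N_{\mathcal I}$, which is a product over classes. Applying this to all classes and to each of the two groups shows that the null and alternative mixtures are within $o(1)$. It remains to prove (12).

**Step 4: the Gaussian integral.** Let $\mathbf T$ stack the matrices $T_k$, $k\in\mathcal I$. Put
$$\mathbf G=[\,\mathbf T,\ I\otimes\Gamma^{1/2}\,],\qquad H=\mathbf G^\top\tilde{\mathbf G},\qquad E=\operatorname{diag}(I,-I).$$
Tildes refer to independent shifts, and the blocks of $E$ match those of $\mathbf G$. Note that $\beta\|H\|\le\beta(K+1)\to0$.

By (P1) and Gaussian integration, the left side of (12) equals $\mathbb E\prod_{a,b}F_{ab}$, where
$$F_{ab}=\det(I-\beta^2HEH^\top E)^{-1/2}.$$
Expanding the logarithm gives
$$\log F_{ab}\le\tfrac12\beta^2\operatorname{tr}(\Sigma\tilde\Sigma)+\beta^4\operatorname{tr}\big((HH^\top)^2\big),\qquad \Sigma=\mathbf T\mathbf T^\top-I\otimes\Gamma.$$

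Put $X_k=T_k^\top\tilde T_k$ and $Y=\|\sum_kX_k\|^2/K\le K$. The first block of $H$ is $\sum_kX_k$, of rank at most $r^2$. The off-diagonal blocks have rank at most $r^2$ and norm at most $\sqrt K$. The last block has rank at most $Kr^2$ and norm at most one. Hence
$$\operatorname{tr}\big((HH^\top)^2\big)\lesssim K^2r^2(1+Y^2).$$
Writing $\langle\cdot,\cdot\rangle_F$ for the Frobenius product, we obtain $\log F_{ab}\le A_1+A_2+A_3$, where
$$\begin{aligned}A_1&=\tfrac12\beta^2\sum_{k\ne k'}\langle X_k,X_{k'}\rangle_F,\\ A_2&=\tfrac12\beta^2\sum_k\langle T_kT_k^\top-\Gamma,\ \tilde T_k\tilde T_k^\top-\Gamma\rangle_F,\\ A_3&=\frac{Cu^2}{Bm}(1+Y^2).\end{aligned}$$

**Step 5: averaging over the shifts.** These terms are functions of the independent variables $Z_a=(z_{ka},\tilde z_{ka})_k$ and $Z'_b=(z'_{kb},\tilde z'_{kb})_k$. By Hölder's inequality, it suffices to prove
$$\mathbb E\exp\Big(3\sum_{a,b}A_i\Big)\le1+o(1),\qquad i=1,2,3.$$

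The $X_k$ are independent contractions. They remain independent given $Z_a$ or given $Z'_b$. By (10), their conditional means have norm at most $4^{-t}$.

The matrix Hoeffding inequality (Tropp, 2012) states that a sum of at most $K$ independent centered $N\times N$ matrices, each of norm at most two, has norm exceeding $x$ with probability at most $2Ne^{-x^2/(32K)}$. Here $N\le r^2$, so
$$\mathbb Ee^{Y/(Ct)}\le C.\tag{13}$$

For $A_1$, we have
$$|A_1|\le\beta^2Kr^2(1+Y)\le u(1+Y)/B.$$
The functions $BA_1/(Cut)$ have bounded exponential moments by (13). Their conditional means are at most $K16^{-t}\le1/B$ in absolute value. Since $ut\log B\to0$, Lemma 2(ii) applies.

For $A_2$, note that $T(z)T(z)^\top=DP_zD^\top$, where $P_z$ projects onto the coordinates $z,\dots,z+\lfloor r/2\rfloor$. Two such matrices differ by at most $\sqrt{2t}$ in Frobenius norm. It follows that $\|T_kT_k^\top-\Gamma\|_F^2\le8tr$. Thus $A_2$ is a sum of at most $K$ independent centered terms, each bounded by $4\beta^2tr$. Lemma 2(i), Hoeffding's lemma and (9) give
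$$\log\mathbb E\exp\Big(3\sum_{a,b}A_2\Big)\lesssim B^3K\beta^4t^2r^2\le\frac{u^2t^2B^2}{Km}\to0.$$

For $A_3$, use $Y^2/m\le Y$, the inequality $e^x\le1+xe^x$, and (13). Lemma 2(i) gives
$$\mathbb E\exp\Big(3\sum_{a,b}A_3\Big)\le\big(\mathbb Ee^{Cu^2(1+Y^2)/m}\big)^B\le(1+Cu^2t^2/m)^B\to1.$$

This proves (12) and completes the proof of Theorem 2. ∎

## References

Anzarmou, Y., Mkhadri, A. and Oualkacha, K. (2020). The Kendall interaction filter for variable interaction screening in ultra high dimensional classification problems. arXiv:2010.06688.

Arias-Castro, E., Pelletier, B. and Saligrama, V. (2018). Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. *Journal of Nonparametric Statistics* 30.

Bandeira, A. S., Niles-Weed, J. and Rigollet, P. (2020). Optimal rates of estimation for multi-reference alignment. *Mathematical Statistics and Learning* 2.

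Baringhaus, L. and Grübel, R. (2026). Pattern-based tests for two-dimensional copulas. arXiv:2605.13710.

Braunstein, S. L. and Caves, C. M. (1990). Wringing out better Bell inequalities. *Annals of Physics* 202.

Collier, O. (2012). Minimax hypothesis testing for curve registration. *Electronic Journal of Statistics* 6.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society B* 70.

Gayraud, G. and Tribouley, K. (2009). A test of goodness-of-fit for the copula densities. arXiv:0902.4842.

Ingster, Yu. I. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory of Probability and Its Applications* 31.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society.

Ngounou Bakam, Y. I. and Pommeret, D. (2021). Smooth test for equality of copulas. arXiv:2112.05623.

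Rémillard, B. and Scaillet, O. (2009). Testing for equality between two copulas. *Journal of Multivariate Analysis* 100.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.
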